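# Circulants are optimal up to constants among all unitary algebras for the modulations of a Toeplitz matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classes of simultaneously diagonalizable matrices have been proposed for preconditioning Toeplitz systems. We compare all unitarily diagonalizable classes with the circulants. Let $T$ be any $d$-level Toeplitz matrix, and let $T_\theta$ be its modulations, obtained by translating the symbol. In every Schatten norm with $p\ge2$, the error of the Frobenius-optimal circulant for $T$ is at most a constant times the $L^p$ mean error of any unitary algebra on the $T_\theta$. The constant depends only on $d$. For well-conditioned positive definite matrices we deduce a comparison between numbers of outlying eigenvalues, with a loss depending on the tolerance. We prove an asymptotic counterpart for $\gamma$-matrices and real symmetric modulations, when the one-level symbol is even, bounded, bounded away from zero and continuous at a dense set of points. Finally, a jump of a bounded nonnegative one-level symbol forces at least $c\log n$ outliers in every unitary algebra, on average over the modulations.

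## 1. Introduction

Toeplitz systems occur in discretized differential equations, in time series analysis and in image deblurring. They are commonly solved by the conjugate gradient method, with a preconditioner in the algebra $\mathrm{sd}(U)$ of the matrices diagonalized by a unitary matrix $U$ (see, e.g., [4]). Convergence is fast when only a few eigenvalues of the preconditioned matrix, the *outliers*, lie away from $1$.

The algebras in use include the circulants (see, e.g., [5]), the $\tau$-matrices [1], the Hartley algebra [2] and many variants (see, e.g., [6], [15]). Boccuto, Gerace, Giorgetti and Greco [3] study the $\gamma$-matrices, which are diagonalized by the real sine-cosine transform. They compute the $\gamma$-matrix nearest to a symmetric Toeplitz matrix and prove clustering in the Wiener class. Behind all these proposals lies the question whether some choice of $U$ is essentially better than the Fourier matrix.

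The known answers concern special algebras or special symbols. Di Fiore and Zellini [6] compare several algebras in the Frobenius norm. Yeung and Chan [16] find a logarithmic number of outliers for the optimal circulant when the symbol has jumps. Serra Capizzano and Tyrtyshnikov [13], [14] rule out a bounded number of outliers in the multilevel case for circulant-like and trigonometric algebras. A recent negative result [7] concerns orthogonal Cauchy-like transforms. The closest work is that of Serra Capizzano [12], who shows that every sequence of unitary algebras fails to be superlinear on suitable multilevel polynomial symbols.

Here we compare an arbitrary unitary algebra with the circulants for every Toeplitz matrix, of every order and with any number of levels. The algebra must be tested on more than one matrix, because each Hermitian matrix belongs to some $\mathrm{sd}(U)$. We test it on the modulations $T_\theta$, whose symbols are the translates of the symbol of $T$. They have the same spectrum, bandwidth and decay as $T$. Hence any theorem covering a translation-invariant class of symbols, such as the Wiener class, covers all of them.

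Our main result, Theorem 6.1, concerns splittings of the error into a part of small spectral norm and a remainder measured in the Frobenius norm. Whatever splitting $\mathrm{sd}(U)$ achieves on average over $\theta$, the optimal circulant achieves up to a constant depending only on the number of levels. Theorem 6.5 treats short arcs of modulations, and shows that the $\gamma$-matrices play the same role asymptotically for real symmetric families.

The proof rests on one observation. Convolution in $\theta$ turns a family in $\mathrm{sd}(U)$ into a normal matrix, while it can turn $T_\theta$ into a triangular one. A normal matrix $D$ satisfies $\|Du\|=\|D^*u\|$. The failure of this identity for the triangular matrices measures the local oscillations of the symbol, and these control the circulant error.

In Section 2 we fix the notation, and in Section 3 we find the sharp constants for the Frobenius norm. Section 4 is devoted to Hankel matrices and Section 5 to normal matrices. Section 6 contains the main theorems.

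## 2. Matrix algebras and clustering

Put $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\mathrm ix)$. For $x\in\mathbb T$, let $|x|$ be its distance from $0$. The letter $K$ denotes positive constants depending only on $d$, not always the same, and $A\lesssim B$ means $A\le KB$.

Given $n=(n_1,\dots,n_d)$, we index matrices by $\Omega=\prod_r\{0,\dots,n_r-1\}$ and put $N=n_1\cdots n_d$. For $k\in\mathbb Z^d$, let $S_k$ (resp., $Z_k$) be the zero-one matrix with ones where $p-q=k$ (resp., $p-q\equiv k \bmod n$). A Toeplitz matrix and its *modulations* are
$$T=\sum_kt_kS_k,\qquad T_\theta=\sum_kt_k\,e(k\cdot\theta)S_k,\qquad\theta\in\mathbb T^d .$$
They are unitarily similar through $\mathrm{diag}(e(p\cdot\theta))$. We write $T_n(f)=\sum\hat f(k)S_k$ and, for a trigonometric polynomial $g$, we define the circulant $Z_n(g)=\sum\hat g(k)Z_k$.

For $U$ unitary, let $\mathrm{sd}(U)=\{U\Lambda U^*:\Lambda\text{ complex diagonal}\}$. Its element nearest to $A$ in the Frobenius norm is $\Pi_UA=U\,\mathrm{diag}(U^*AU)\,U^*$. The projection $\Pi_U$ does not increase the spectral norm $\|\cdot\|$, and $A\ge aI$ implies $\Pi_UA\ge aI$. We denote by $C_n(A)$ the nearest circulant. For $d=1$ and $A$ real symmetric, $G_n(A)$ is the nearest $\gamma$-matrix. We need only the fact that the $\gamma$-matrices include all real symmetric circulants [3, Section 3].

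For a matrix $X$ with singular values $s_j(X)$ and for $\delta\ge0$, set
$$\rho_\delta(X)=\Big(\sum_j(s_j(X)-\delta)_+^2\Big)^{1/2}=\min\{\|R\|_F:\|X-R\|\le\delta\}.$$
The equality follows from Mirsky's inequality. The minimizer is obtained by shrinking the singular values, and depends continuously on $X$.

We say that $X$ is *of type* $(\delta,\sigma)$ if $\rho_\delta(X)\le\sigma$. A matrix function $X(\theta)$ is of type $(\delta,\sigma)$ if $\int\rho_\delta(X(\theta))^2d\theta\le\sigma^2$. Equivalently,
$$X=R+E,\qquad\|E(\theta)\|\le\delta,\qquad\int\|R(\theta)\|_F^2\,d\theta\le\sigma^2.\tag{1}$$

**Lemma 2.1.** *The following properties hold.*

2.1.1) *Types add under sums. They are preserved by adjoints, by multiplication by contractions and by passing to submatrices. Moreover, $\rho_\delta^2$ is additive on direct sums.*

2.1.2) *Convolution in one variable with a kernel of $L^1$ norm at most $c$ changes type $(\delta,\sigma)$ into type $(c\delta,c\sigma)$.*

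2.1.3) *If $D\in\mathrm{sd}(U)$, then $\rho_{2\delta}(A-\Pi_UA)\le\rho_\delta(A-D)$.*

*Proof.* The first two items follow from the two expressions of $\rho_\delta$ and from Minkowski's inequality. For the third, write $A-D=R+E$. Then $A-\Pi_UA=(R-\Pi_UR)+(E-\Pi_UE)$. ∎

For positive definite $T$ and $P$, let $\mathrm{out}_\varepsilon(T;P)$ be the number of eigenvalues of $P^{-1}T$ outside $[1-\varepsilon,1+\varepsilon]$. Let $\mathrm{out}_\varepsilon(T;\mathrm{sd}(U))$ be its minimum over all positive definite $P\in\mathrm{sd}(U)$. This is a Borel function of $T$, since its sublevel sets are $\sigma$-compact.

**Lemma 2.2.** *Let $0<aI\le T\le bI$.*

2.2.1) *If $0<\varepsilon\le1/2$, then $\rho_{4\varepsilon b}(T-\Pi_UT)^2\le8b^2\,\mathrm{out}_\varepsilon(T;\mathrm{sd}(U))$.*

2.2.2) *If $\delta>0$, then $\mathrm{out}_{2\delta/a}(T;\Pi_UT)\le\delta^{-2}\rho_\delta(T-\Pi_UT)^2$.*

*Proof.* 2.2.1) Let $P\in\mathrm{sd}(U)$ leave $r$ outliers. All but at most $r$ eigenvalues of $T^{-1/2}PT^{-1/2}$ are within $2\varepsilon$ of $1$. Thus $P-T$ is the sum of a matrix of rank at most $r$ and a matrix of norm at most $2\varepsilon b$. In particular, at most $r$ eigenvalues of $P$ exceed $2b$. Replace them by $0$ and call the result $D$. Then $\|T-D\|\le2b$, and at most $2r$ singular values of $T-D$ exceed $2\varepsilon b$. So $\rho_{2\varepsilon b}(T-D)^2\le8b^2r$, and 2.1.3) applies.

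2.2.2) Put $P=\Pi_UT\ge aI$. At most $\delta^{-2}\rho_\delta(T-P)^2$ singular values of $T-P$ exceed $2\delta$. Moreover, $s_j(P^{-1/2}(T-P)P^{-1/2})\le s_j(T-P)/a$. ∎

## 3. Approximation in the Frobenius norm

For the Frobenius norm, which is the criterion used in [3], the comparison has explicit constants. The weights in the proof adapt László's lower bound for the distance to the normal matrices [9]. Put
$$\mathcal E_U(T)=\int\|T_\theta-\Pi_UT_\theta\|_F^2\,d\theta,\qquad\mathcal E_{\rm circ}(T)=\int\|T_\theta-C_n(T_\theta)\|_F^2\,d\theta .$$

**Theorem 3.1.**

3.1.1) *For every Toeplitz $T$ and every unitary $U$, one has $\mathcal E_{\rm circ}(T)\le2\,\mathcal E_U(T)$. The constant $2$ is best possible.*

3.1.2) *Let $n_1=\dots=n_d\to\infty$ and suppose that $\sum|k|_1|\hat f(k)|^2<\infty$. Then both $\frac{n_1}N\mathcal E_{\rm circ}(T_n(f))$ and $\frac{n_1}N\min_U\mathcal E_U(T_n(f))$ tend to this sum.*

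*Proof.* Put $\pi_k=\prod_r(1-|k_r|/n_r)_+$. Then $\|S_k\|_F^2=N\pi_k$ and $C_n(S_k)=\pi_kZ_k$. By Parseval's identity,
$$\mathcal E_{\rm circ}(T)=\sum_k|t_k|^2N\pi_k(1-\pi_k),\qquad\mathcal E_U(T)=\sum_k|t_k|^2\|S_k-\Pi_US_k\|_F^2 .$$

Fix $k\ne0$ and split $\Omega$ into maximal chains $p,p+k,\dots,p+(m-1)k$. On such a chain put $h(p+lk)=l/(m-1)$, with $h=0$ if $m=1$. In a normal matrix $D$, each row has the same norm as the corresponding column. Hence $\sum(h(p)-h(q))|D_{pq}|^2=0$, and
$$\|S_k-D\|_F^2=\sum_{p,q}\Big(|(S_k)_{pq}-D_{pq}|^2+(h(p)-h(q))|D_{pq}|^2\Big).$$
Every term is nonnegative, because $0\le h\le1$. Each of the $m-1$ links of a chain contributes at least $\min_z\big(|1-z|^2+|z|^2/(m-1)\big)=1/m$.

Since $N\pi_{lk}=\sum_{\rm chains}(m-l)_+$, exactly $N(\pi_{(L-1)k}-\pi_{Lk})$ chains have at least $L$ points. Therefore, for every $L\ge2$,
$$\|S_k-\Pi_US_k\|_F^2\ge(1-1/L)\,N(\pi_{(L-1)k}-\pi_{Lk}).\tag{2}$$

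3.1.1) Take $L=2$ and use $\pi_{2k}\le\pi_k^2$. For sharpness, let $d=1$ and $T=S_{n-1}$, and let $U$ diagonalize $T+T^*$. Then $\mathcal E_U(T)\le1/2$, while $\mathcal E_{\rm circ}(T)=1-1/n$.

3.1.2) We have $n_1\pi_k(1-\pi_k)\le|k|_1$, and $n_1(\pi_{(L-1)k}-\pi_{Lk})\to|k|_1$. Apply (2) and Fatou's lemma, and then let $L\to\infty$. ∎

This theorem says nothing about outliers, since a matrix of small spectral norm can have large Frobenius norm. For those we need local estimates.

## 4. Singular values of Hankel matrices

In this section all functions have one variable. Let $\Lambda_\ell(k)=(1-|k|/\ell)_+$. The Fejér kernel is
$$F_\ell(x)=\sum_k\Lambda_\ell(k)e(kx)=\frac{\sin^2\pi\ell x}{\ell\sin^2\pi x}.$$

We use the standard dyadic kernels (see, e.g., [10]). For $i\ge0$, let $w_i$ vanish outside $(2^{i-1},2^{i+1})$, equal $1$ at $2^i$, and be affine on $[2^{i-1},2^i]$ and on $[2^i,2^{i+1}]$. Then $\sum_iw_i(k)=1$ for $k\ge1$. Put
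$$W_i(x)=\sum_kw_i(k)e(kx),\qquad V_i=W_{i-1}+W_i+W_{i+1},\qquad\omega_i(x)=\frac{2^i}{(1+2^i|x|)^2},$$
where $W_{-1}=0$. We have $V_i*W_i=W_i$ and $\int\omega_i\le2$. For $i\ge1$, the kernel $W_i$ is a combination, with coefficients $1$ and $1/2$, of two modulates of $F_{2^{i-1}}$. Hence $|W_i|+|V_i|\lesssim\omega_i$.

The next lemma is the usual Carleson measure estimate (see, e.g., [8]).

**Lemma 4.1.** *Let $\Phi\in L^2(\mathbb T)$ be vector-valued, and let $J$ be an arc of length $2^{-j}$ and centre $z$. Then*
$$2^j\sum_{i\ge j}\int_J\|W_i*\Phi\|^2\lesssim(\omega_j*\|\Phi\|^2)(z).$$
*The same holds with $\overline{W_i}$ in place of $W_i$.*

*Proof.* Let $\Phi_1$ be the restriction of $\Phi$ to $\{|y-z|\le2^{1-j}\}$, and let $\Phi_2=\Phi-\Phi_1$. On that set $\omega_j(z-y)\ge2^j/9$, so Parseval's identity gives the bound for $\Phi_1$. If $x\in J$ and $|y-z|>2^{1-j}$, then $\omega_i(x-y)\le9\cdot2^{j-i}\omega_j(z-y)$. By the Cauchy–Schwarz inequality,
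$$\|W_i*\Phi_2(x)\|^2\lesssim4^{j-i}(\omega_j*\|\Phi\|^2)(z),$$
and we sum over $i\ge j$. ∎

Fix an integer $\nu\ge0$. For $g\in L^2(\mathbb T)$ and a dyadic arc $I$ of *level* $j\le\nu$, that is, of length $2^{-j}$, define
$$a_I(g)^2=2^j\sum_{i=j}^\nu\int_I|W_i*g|^2,\qquad\mathcal O_\delta(g,\nu)=\sum_{I:\ a_I(g)>\delta}a_I(g)^2 .$$
Put $g^{[\nu]}=\sum_{i\le\nu}W_i*g$. Its Fourier coefficients agree with those of $g$ for $1\le k\le2^\nu$.

Let $H(g)=(\hat g(p+q+1))_{p,q\ge0}$. We use two classical facts (see [10, Chapter 1]). By the theorems of Nehari and Fefferman, $\|H(h)\|\lesssim\|h\|_{BMO}$, where
$$\|h\|_{BMO}=\sup_J\inf_c\frac1{|J|}\int_J|h-c|.$$
By the theorems of Hartman and Sarason, for real bounded $f$ the operator $H(f)$ is compact if and only if $f\in VMO$. This means that the mean oscillations of $f$ tend to $0$ uniformly as $|J|\to0$.

The following estimate is in the spirit of Rochberg and Semmes [11].

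**Proposition 4.2.** *For all $\delta\ge0$, one has $\rho_{K\delta}(H(g^{[\nu]}))^2\lesssim\mathcal O_\delta(g,\nu)$.*

*Proof.* Call $I$ *good* if $a_I(g)\le\delta$. For $i\le\nu$ write $W_i*g=b_i+h_i$, where $h_i$ is the restriction of $W_i*g$ to the good arcs of level $i$. Then $g^{[\nu]}=b+h$, with $b=\sum V_i*b_i$ and $h=\sum V_i*h_i$. The spectrum of $V_i$ lies in $(2^{i-2},2^{i+2})$, so
$$\|H(b)\|_F^2=\sum_{k\ge1}k|\hat b(k)|^2\lesssim\sum_i2^i\|b_i\|_2^2\le\mathcal O_\delta(g,\nu).$$

It remains to prove that $\|h\|_{BMO}\lesssim\delta$. Let $I$ be dyadic of level $j$. Grouping the good subarcs of $I$ under the maximal ones, which are disjoint, we get
$$\sum_{i=j}^\nu\int_I|h_i|^2\le\delta^2|I|.\tag{3}$$
In particular, $\int_I|h_i|\le2^{-i}\delta$ on every arc of level $i$. Thus, for every measurable set $A$,
$$|V_i*(h_i1_A)(x)|\lesssim\delta\sum_I(1+2^i\,\mathrm{dist}(x,I))^{-2},\tag{4}$$
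where $I$ runs over the arcs of level $i$ which meet $A$.

Let $J$ be an arc with centre $z$ and $2^{-j-1}<|J|\le2^{-j}$, and put $J'=\{|y-z|\le2^{1-j}\}$. For $i<j$, (4) and Bernstein's inequality show that $V_i*h_i$ varies by at most $K2^{i-j}\delta$ on $J$. For $i\ge j$, (4) gives $|V_i*(h_i1_{\mathbb T\setminus J'})|\lesssim2^{j-i}\delta$ on $J$. Finally, $J'$ is covered by five arcs of level $j$, so Parseval's identity and (3) give
$$\Big\|\sum_{i\ge j}V_i*(h_i1_{J'})\Big\|_2^2\lesssim\sum_{i\ge j}\int_{J'}|h_i|^2\lesssim\delta^2|J|.$$
These three estimates bound the mean oscillation of $h$ on $J$ by $K\delta$. ∎

**Lemma 4.3.** *Let $g$ be a trigonometric polynomial of degree at most $4n$. If $H(g)$ and $H(\bar g)$ are of type $(\delta,\sigma)$, then $Z_n(g)-T_n(g)$ is of type $(8\delta,8\sigma)$.*

*Proof.* The difference is the sum of the matrices $(\hat g(p-q+ln))_{p,q}$ with $1\le|l|\le4$. For $l>0$, reversing the columns gives a submatrix of $H(g)$. For $l<0$, reversing the rows gives the complex conjugate of a submatrix of $H(\bar g)$. ∎

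## 5. Triangular matrices and normal matrices

**Lemma 5.1.** *Let $D$ be normal, let $B$ be a matrix of the same order, and put $Y=B-D$.*

5.1.1) *For every vector $u$, one has $\|Bu\|\le\|B^*u\|+\|Yu\|+\|Y^*u\|$.*

5.1.2) *If $B$ is strictly block lower triangular with at most $L$ block rows, then $\rho_{2L\delta}(B)\le2L\rho_\delta(Y)$.*

*Proof.* There is a unitary $V$ with $D=VD^*$. Hence $B=VB^*+Y'$, where $Y'=Y-VY^*$. This gives 5.1.1).

Let $P_l$ be the projection onto the first $l$ blocks, with $P_0=0$. Since $P_lB=P_lBP_{l-1}$, we have
$$BP_l=V(P_lBP_{l-1})^*+Y'P_l.$$
By induction, $BP_l$ is of type $(2l\delta,2l\rho_\delta(Y))$. ∎

For a square matrix $X$, let $X^\sharp=\binom{X}{X^*}$, so that $\|X^\sharp u\|^2=\|Xu\|^2+\|X^*u\|^2$.

**Lemma 5.2.** *Let $A$ and $D$ be square integrable matrix functions on $\mathbb T$, with $D(\theta)\in\mathrm{sd}(U)$. Put $X=A-D$ and $B_i=W_i*A$. For every vector $u$ and every arc $J$ of length $2^{-j}$ and centre $z$,*
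$$2^j\sum_{i=j}^\nu\int_J\|B_iu\|^2\lesssim2^j\sum_{i=j}^\nu\int_J\|B_i^*u\|^2+\int\omega_j(z-\theta)\|X(\theta)^\sharp u\|^2d\theta .$$

*Proof.* The values of $W_i*D$ lie in $\mathrm{sd}(U)$, so they are normal. Apply 5.1.1) with $Y=W_i*X$ and $Y^*=\overline{W_i}*X^*$. Then apply Lemma 4.1 to $Xu$ and $X^*u$. ∎

We now choose the test vectors. Let $n$ be an integer with $2^{\nu+2}\le n$. Put $\Omega_0=\{0\}$ and $\Omega_j=\mathbb Z\cap(2^{j-2},2^{j-1}]$ for $1\le j\le\nu$. These sets are disjoint, and their sizes satisfy $2^j/4\le\ell_j\le2^j$. With $\mathbf e_p$ the standard basis of $\mathbb C^n$, define the unit vectors
$$u_{j,\eta}=\ell_j^{-1/2}\sum_{p\in\Omega_j}e(-p\eta)\,\mathbf e_p,\qquad\eta\in\mathbb T .$$
Let $R$ be a matrix function on $\mathbb T$ with $n$ columns, and let $I$ be a dyadic arc of level $j\le\nu$ and centre $z_I$. Set
$$r_I(R,\eta)^2=\int\omega_j(z_I-\eta-\theta)\,\|R(\theta)u_{j,\eta}\|^2d\theta .$$

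**Lemma 5.3.** *The following properties hold.*

5.3.1) *If the spectrum of $h$ lies in $(2^{j-1},2^{\nu+1})$, then $T_n(h)^*u_{j,\eta}=0$ and $\|T_n(h)u_{j,\eta}\|^2=(F_{\ell_j}*|h|^2)(\eta)$.*

5.3.2) *If $\psi\ge0$ and $I$ has level $j$, then $\int_I\psi\le20\int_IF_{\ell_j}*\psi$.*

5.3.3) $\sum_I\int r_I(R,\eta)^2d\eta\lesssim\int\|R(\theta)\|_F^2\,d\theta$.

*Proof.* 5.3.1) The first assertion holds because $\Omega_j\subset[0,2^{j-1}]$. Let $\phi$ be the trigonometric polynomial with coefficient vector $u_{j,\eta}$. Then $|\phi(x)|^2=F_{\ell_j}(x-\eta)$. The spectrum of $h\phi$ lies in $[0,n)$, so $T_n(h)u_{j,\eta}$ is its whole coefficient vector.

5.3.2) For $|x|\le2^{-j-1}$ we have $F_{\ell_j}(x)\ge4\ell_j/\pi^2\ge2^j/\pi^2$. Hence $F_{\ell_j}*1_I\ge1/(2\pi^2)$ on $I$.

5.3.3) The sum of $\omega_j(z_I-x)$ over the arcs of level $j$ is at most $K2^j$. Moreover,
$$2^j\int\|R(\theta)u_{j,\eta}\|^2d\eta\le4\sum_{p\in\Omega_j}\|R(\theta)\mathbf e_p\|^2 .$$
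We sum over $j$, using that the $\Omega_j$ are disjoint. ∎

## 6. Optimality in Toeplitz matrix preconditioning

### 6.1 Multilevel circulant matrices

**Theorem 6.1.** *There is a constant $K$, depending only on $d$, with the following property. For every $d$-level Toeplitz matrix $T$, every unitary $U$, every measurable $D:\mathbb T^d\to\mathrm{sd}(U)$ and every $\delta\ge0$,*
$$\rho_{K\delta}\big(T-C_n(T)\big)^2\le K^2\int_{\mathbb T^d}\rho_\delta\big(T_\theta-D(\theta)\big)^2d\theta.\tag{5}$$

*Proof.* Let $\sigma^2$ be the integral, which we may assume finite. Call a matrix, or a matrix function, *controlled* if it is of type $(K\delta,K\sigma)$. Call a Toeplitz matrix $T'$ *admissible* if $T'_\theta-D'(\theta)$ is controlled for some $D'$ with values in $\mathrm{sd}(U)$. Thus $T$ is admissible. By 2.1.3), it suffices to find a circulant whose difference from $T$ is controlled.

Admissibility is preserved by adjoints. Multiplying the coefficients $t_k$ by a sequence $\mu(k_r)$ amounts to convolving $T_\theta$ in $\theta_r$ with the kernel $\sum_l\mu(l)e(l\theta_r)$. By 2.1.2), this also preserves admissibility when the kernel has $L^1$ norm at most $K$.

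*Step 1: removal of the far diagonals.* For each $r$ put $L=L_r=\lceil n_r/16\rceil$ and
$$\lambda_r(k)=\min\Big\{1,\frac{(2L-1-|k|)_+}L\Big\},\qquad\mu_r(k)=\sum_{l=2}^{17}\Lambda_L(k-lL+1).$$
Then $\lambda_r(k)+\mu_r(k)+\mu_r(-k)=1$ for $|k|<n_r$, and $\mu_r(k)=0$ for $k<L$. The kernel of $\lambda_r$ is $((2L-1)F_{2L-1}-(L-1)F_{L-1})/L$, where $F_0=0$, and has $L^1$ norm at most $3$. The kernel of $\mu_r$ has $L^1$ norm at most $16$.

Let $T^{(r)}$ have coefficients $\lambda_1(k_1)\cdots\lambda_r(k_r)t_k$, with $T^{(0)}=T$. Then $T^{(r-1)}-T^{(r)}=B+B'$, where $B$ and $B'$ arise from $T^{(r-1)}$ through the multipliers $\mu_r(k_r)$ and $\mu_r(-k_r)$. All these matrices are admissible.

Group the indices $p$ according to $\lfloor p_r/L\rfloor$. Then $B_\theta$ is strictly block lower triangular with at most $16$ block rows. By 5.1.2), the function $B_\theta$ is controlled. Its values are unitarily similar to $B$, so $B$ is controlled. The same argument applies to $B'^*$. Summing over $r$, we find that $T-T^{(d)}$ is controlled.

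We have $T^{(d)}=T_n(g)$, where $g$ has degree at most $m_r=2L_r-2<n_r/8$ in the $r$-th variable. It remains to control $Z_n(g)-T_n(g)$.

*Step 2: oscillations of $g$.* Suppose that $m_1>0$, and let $\nu$ be the least integer with $2^\nu\ge m_1$. Then $2^{\nu+2}\le n_1$. Let $\mathcal Y\subset\mathbb T^{d-1}$ be the grid whose $r$-th coordinate runs over the multiples of $1/(2n_r)$, for $r\ge2$. When $d=1$, it is a single point. We claim that
$$\sum_{y\in\mathcal Y}\mathcal O_{K\delta}\big(g(\cdot,y),\nu\big)\lesssim\sigma^2.\tag{6}$$

For $r\ge2$ put $n_r'=n_r-2m_r\ge3n_r/4$ and
$$v_r(\xi)=\frac1{\sqrt{n_r'}}\sum_{p=m_r}^{n_r-m_r-1}e(-p\xi)\mathbf e_p,\qquad\tilde v_r(\xi)=\frac1{\sqrt{n_r}}\sum_{p=0}^{n_r-1}e(-p\xi)\mathbf e_p .$$
Direct summation gives
$$\tilde v_r(\xi)^*S_k\,v_r(\xi)=(n_r'/n_r)^{1/2}e(k\xi),\qquad|k|\le m_r.\tag{7}$$
Let $v$ and $\tilde v$ be the tensor products over $r\ge2$. By orthogonality of characters on the grid,
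$$\sum_{y\in\mathcal Y}v(y-\theta')v(y-\theta')^*\le(8/3)^{d-1}\,\mathrm{Id},\qquad\theta'\in\mathbb T^{d-1}.\tag{8}$$

Since $T_n(g)$ is admissible, we can write $T_n(g)_\theta-D'(\theta)=R(\theta)+E(\theta)$ as in (1), with $K\delta$ and $K\sigma$. Put $\theta=(\theta_1,\theta')$. Let $B_i(\theta)$ be the convolution of $T_n(g)_\theta$ with $W_i$ in $\theta_1$.

Fix $y$, $\eta$, $\theta'$ and a dyadic arc $I$ of level $j\le\nu$, and take
$$u=u_{j,\eta}\otimes v(y-\theta').$$
For $j\le i\le\nu$, 5.3.1) gives $B_i(\theta)^*u=0$. Applying the contraction $\mathrm{Id}\otimes\tilde v(y-\theta')^*$ to $B_i(\theta)u$, we get from (7) and 5.3.1) that
$$\|B_i(\theta)u\|^2\ge(3/4)^{d-1}\big(F_{\ell_j}*|W_i*g(\cdot,y)|^2\big)(\eta+\theta_1).$$
Now use Lemma 5.2 in the variable $\theta_1$ on the arc $I-\eta$, together with 5.3.2). For almost every $\theta'$ we obtain
$$a_I(g(\cdot,y))^2\lesssim\delta^2+r_I(R_{y,\theta'},\eta)^2,\qquad R_{y,\theta'}(\theta_1)=R(\theta)^\sharp\big(\mathrm{Id}\otimes v(y-\theta')\big).$$

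Let $r_{I,y}^2$ be the mean of the last term over $\eta$ and $\theta'$. Then $a_I(g(\cdot,y))^2\le K_0(\delta^2+r_{I,y}^2)$, where $K_0$ depends only on $d$. By 5.3.3) and (8),
$$\sum_{y,I}r_{I,y}^2\lesssim\int\|R(\theta)\|_F^2\,d\theta\lesssim\sigma^2 .$$
If $a_I(g(\cdot,y))^2>2K_0\delta^2$, then $a_I(g(\cdot,y))^2\le2K_0r_{I,y}^2$. This proves (6). The same proof works for $\bar g$, and in every direction $r$ with $m_r>0$.

*Step 3: construction of the circulant.* In terms of one-level matrices,
$$Z_k-S_k=\sum_{r=1}^dZ_{k_1}\otimes\dots\otimes Z_{k_{r-1}}\otimes(Z_{k_r}-S_{k_r})\otimes S_{k_{r+1}}\otimes\dots\otimes S_{k_d}.$$
Multiplying by $\hat g(k)$ and summing gives $Z_n(g)-T_n(g)=\sum_rM_r$, where $M_r=0$ if $m_r=0$.

For $l>r$, the matrix $S_{k_l}$ is a leading block of the cyclic shift $Z_{k_l}$ of order $2n_l$. Make these replacements and diagonalize all cyclic factors other than the $r$-th. We see that $M_r$ is a submatrix of a matrix unitarily similar to
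$$\bigoplus_y\big(Z_{n_r}(g_y)-T_{n_r}(g_y)\big).$$
Here $g_y$ is $g$ with all variables except the $r$-th frozen at $y$, and $y$ runs over a subset of the grid of Step 2 for direction $r$. Lemma 4.3, Proposition 4.2 and (6) show that this direct sum is controlled. Hence $T-Z_n(g)$ is controlled. ∎

**Corollary 6.2.** *Let $K$, $T$, $U$ and $D$ be as in Theorem 6.1.*

6.2.1) *In every Schatten norm with $2\le p\le\infty$,*
$$\|T-C_n(T)\|_p\le K\Big(\int\|T_\theta-D(\theta)\|_p^p\,d\theta\Big)^{1/p},$$
*with the essential supremum when $p=\infty$.*

6.2.2) *If $T$ is positive definite with condition number $\kappa$, and $0<\varepsilon\le1/2$, then*
$$\mathrm{out}_{8K\kappa\varepsilon}\big(T;C_n(T)\big)\le\frac1{2\varepsilon^2}\int\mathrm{out}_\varepsilon\big(T_\theta;\mathrm{sd}(U)\big)\,d\theta .$$

*Proof.* 6.2.1) For $p=2$ take $\delta=0$. For $p=\infty$ take $\delta$ equal to the essential supremum. Otherwise integrate (5) against $\delta^{p-3}d\delta$, using $\int_0^\infty(s-\delta)_+^2\delta^{p-3}d\delta=c_ps^p$.

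6.2.2) Take $D(\theta)=\Pi_UT_\theta$ and $\delta=4\varepsilon\|T\|$. Apply 2.2.1) to the right side of (5), and 2.2.2), with $K\delta$, to the left side. ∎

The proof also shows that the multilevel obstruction of [12] occurs on the modulations of every nonconstant bounded nonnegative symbol.

**Corollary 6.3.** *Let $f\ge0$ be bounded and not almost everywhere constant, and let $n_1=\dots=n_d$. There are $\varepsilon,c>0$ such that, for all large $n_1$ and every unitary $U$,*
$$\int\mathrm{out}_\varepsilon\big(T_n(f)_\theta;\mathrm{sd}(U)\big)\,d\theta\ge c\,n_1^{d-1}.$$

*Proof.* Let $b=\sup f$. We may assume that $t=\hat f(k)\ne0$ for some $k=(k_1,k')$ with $k_1>0$. For large $n_1$, the polynomial $g$ of Step 1 satisfies $\hat g(k)=t$ and $|g|\le3^db$.

Let $\phi(y)$ be the $k_1$-th coefficient of $g(\cdot,y)$. The mean of $\phi(y)e(-k'\cdot y)$ over $\mathcal Y$ is $t$. Hence $|\phi|\ge|t|/2$ on a fraction at least $|t|/(2\cdot3^db)$ of $\mathcal Y$. At those points $a_{\mathbb T}(g(\cdot,y))^2\ge|t|^2/8$, because $\sum_iw_i(k_1)^2\ge1/2$. Now apply (6) and 2.2.1), with $D(\theta)=\Pi_UT_n(f)_\theta$ and $\delta=4\varepsilon b$ sufficiently small. ∎

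### 6.2 Short arcs and $\gamma$-matrices

The matrices $T_\theta$ are complex, whereas an algebra such as that of the $\gamma$-matrices is designed for real symmetric problems. We now consider real families too, and we restrict $\theta$ to an arbitrary arc $\Gamma$ of positive length.

Let $d=1$, and let $f$ be real and measurable with $|f|\le b$. We treat two cases.

**(C)** The function $f$ is arbitrary, $f^\theta(x)=f(x+\theta)$, and $P_n^\theta=C_n(T_n(f^\theta))$.

**(R)** The function $f$ is even and its points of continuity are dense, $f^\theta(x)=\frac12\big(f(x+\theta)+f(x-\theta)\big)$, and $P_n^\theta=G_n(T_n(f^\theta))$.

Case (R) includes all even Riemann integrable symbols. In this case $T_n(f^\theta)$ is real symmetric, with coefficients $\hat f(k)\cos2\pi k\theta$.

**Proposition 6.4.** *In both cases there is an absolute constant $K$ with the following property. For every $\delta>0$ there is $M=M(f,\Gamma,\delta)$ such that, for every $n$ and every unitary $U$, the number*
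$$\sigma^2=\int_\Gamma\rho_\delta(X(\theta))^2d\theta,\qquad X(\theta)=T_n(f^\theta)-\Pi_UT_n(f^\theta),$$
*satisfies:*

6.4.1) $\mathcal O_{K\delta}(f,\nu)\le M(1+\sigma^2)$ *whenever $2^{\nu+2}\le n$;*

6.4.2) $\rho_{K\delta}(T_m(f^\varphi)-P_m^\varphi)^2\le M(1+\sigma^2)$ *for all $m\le n/8$ and all $\varphi\in\mathbb T$.*

*Proof.* 6.4.1) Split $X=R+E$ optimally on $\Gamma$, and put $R=0$ elsewhere. Then $\|E\|\le\delta$ on $\Gamma$, and $\|E\|\le2b$ outside $\Gamma$. Let $\Gamma'$ be the middle third of $\Gamma$, and $\Gamma''$ the middle third of $\Gamma'$. There is $j_0$, independent of $n$ and $U$, such that
$$\int\omega_j(\varphi-\theta)\|E(\theta)\|^2d\theta\le3\delta^2,\qquad j\ge j_0,\quad\varphi\in\Gamma'.$$

Let $I$ be dyadic of level $j$, with $j_0\le j\le\nu$. For $\varphi\in\Gamma'$ put $\eta=z_I-\varphi$. We apply Lemma 5.2 to $A(\theta)=T_n(f^\theta)$, to $u=u_{j,\eta}$ and to the arc $I-\eta$, whose centre is $\varphi$. Write $f_i=W_i*f$.

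In case (C) we have $B_i(\theta)=T_n(f_i(\theta+\cdot))$, and Lemma 5.3 gives
$$a_I(f)^2\lesssim\delta^2+r_I(R^\sharp,\eta)^2.\tag{9}$$

In case (R) we have $B_i(\theta)=\frac12T_n(f_i(\theta+\cdot))+\frac12T_n(f_i(\theta-\cdot))$. The second symbol has negative spectrum. Applying 5.3.1) to the first symbol and to the conjugate of the second, we find
$$\|B_i(\theta)u\|^2=\tfrac14(F_{\ell_j}*|f_i|^2)(\theta+\eta),\qquad\|B_i(\theta)^*u\|^2=\tfrac14(F_{\ell_j}*|f_i|^2)(\theta-\eta).$$
As $\theta$ runs over $I-\eta$, the point $\theta-\eta$ runs over an arc with centre $2\varphi-z_I$. Apply Lemma 4.1 to the translates of this arc. Since $W_i$ annihilates constants, the term with $B_i^*$ in Lemma 5.2 is at most
$$K\big(F_{\ell_j}*\omega_j*|f-c|^2\big)(2\varphi-z_I)\tag{10}$$
for every constant $c$.

Choose a finite set of continuity points $x_l$ which meets every arc of length $|\Gamma|/9$. Choose $0<\beta\le|\Gamma|/9$ such that $|f-f(x_l)|\le\delta$ within distance $4\beta$ of each $x_l$. For each $I$ there are $\varphi_I\in\Gamma''$ and $l$ with $2\varphi_I-z_I=x_l$. If $|\varphi-\varphi_I|<\beta$, then $\varphi\in\Gamma'$ and $|2\varphi-z_I-x_l|<2\beta$.

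The kernel $F_{\ell_j}*\omega_j$ has mass at most $2$, and its mass outside $[-2\beta,2\beta]$ tends to $0$ as $j\to\infty$. After increasing $j_0$, the quantity (10) with $c=f(x_l)$ is therefore at most $K\delta^2$.

Thus in both cases (9) holds for a set of $\eta$ of measure at least $2\beta$, where in case (C) we take $\beta=|\Gamma|/9$. Averaging over this set gives
$$a_I(f)^2\lesssim\delta^2+\beta^{-1}\int r_I(R^\sharp,\eta)^2d\eta .$$
As in Step 2 above, 5.3.3) shows that the levels $j\ge j_0$ contribute at most $K\sigma^2/\beta$ to $\mathcal O_{K\delta}(f,\nu)$. By Parseval's identity, the remaining levels contribute at most $2^{j_0}b^2$.

6.4.2) Let $\nu$ be the least integer with $2^\nu\ge m$, so that $2^{\nu+2}\le n$. The real polynomial $g=\hat f(0)+2\,\mathrm{Re}\,f^{[\nu]}$ has degree less than $4m$, and $T_m(f^\varphi)=T_m(g^\varphi)$.

Translation of $g$ multiplies $H(g)=H(f^{[\nu]})$ by diagonal unitary matrices. So Proposition 4.2, Lemma 4.3 and 6.4.1) give the required bound for $T_m(g^\varphi)-Z_m(g^\varphi)$, after enlarging $K$ and $M$. In case (R), the circulant $Z_m(g^\varphi)$ is real symmetric, and hence a $\gamma$-matrix. We conclude by 2.1.3). ∎

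The additive constant is necessary in case (R). For $f(x)=\cos2\pi x$, all the matrices $T_n(f^\theta)$ belong to the $\tau$ algebra.

**Theorem 6.5.** *Let $f\ge0$ be bounded, not almost everywhere zero, and as in* (C) *or* (R). *Let $(U_n)$ be any sequence of unitary matrices, and put*
$$o_n(\theta,\varepsilon)=\mathrm{out}_\varepsilon\big(T_n(f^\theta);\mathrm{sd}(U_n)\big).$$

6.5.1) *Suppose that $\inf f>0$, and let $r_n\ge1$. If $o_n(\theta,\varepsilon)=O(r_n)$ for each $\theta\in\Gamma$ and each $\varepsilon>0$, then*
$$\mathrm{out}_\varepsilon\big(T_n(f^\varphi);P_n^\varphi\big)=O(r_{8n})\qquad\text{for each }\varphi\in\mathbb T\text{ and each }\varepsilon>0 .$$
*No uniformity in $\theta$ is assumed.*

6.5.2) *If $o_n(\theta,\varepsilon)=O(1)$ for each $\theta\in\Gamma$ and each $\varepsilon>0$, then $f\in VMO$.*

6.5.3) *If $f$ has different one-sided limits at some point, then there are $\varepsilon,c>0$, independent of $(U_n)$, such that $\int_\Gamma o_n(\theta,\varepsilon)\,d\theta\ge c\log n$ for all large $n$.*

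*Proof.* Put $X_n(\theta)=T_n(f^\theta)-\Pi_{U_n}T_n(f^\theta)$, and let $0<\delta\le2b$. By 2.2.1),
$$\rho_\delta(X_n(\theta))^2\le8b^2\,o_n\big(\theta,\delta/(4b)\big).\tag{11}$$

6.5.1) The function $\sup_n\rho_\delta(X_n(\theta))^2/r_n$ is lower semicontinuous, and by (11) it is finite on $\Gamma$. By Baire's theorem it is bounded on a subarc. We apply 6.4.2) on this subarc, with orders $8n$ and $n$, and get
$$\rho_{K\delta}\big(T_n(f^\varphi)-P_n^\varphi\big)^2=O(r_{8n}).$$
Since $K$ is absolute, we can choose $\delta$ with $2K\delta\le\varepsilon\inf f$. The assertion follows from 2.2.2).

6.5.2) The same argument with $r_n=1$, together with 6.4.1), shows that $\mathcal O_{K\delta}(f,\nu)$ is bounded in $\nu$ for each $\delta>0$. Every finite section of $H(f)$ is a submatrix of some $H(f^{[\nu]})$. By Proposition 4.2, for each positive threshold these sections have a bounded number of singular values above it. Their strong limit $H(f)$ is therefore compact, and $f\in VMO$.

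6.5.3) Write $f=\alpha\psi(\cdot-z)+\tilde f$, where $\alpha\ne0$, $\psi(x)=1/2-x$ on $(0,1)$, and $\tilde f$ has a limit at $z$. Since $\int W_i=0$ and $|W_i|\lesssim\omega_i$, the supremum of $|W_i*\tilde f|$ over $|x-z|\le2^{-i}$ tends to $0$.

We have $\hat\psi(k)=1/(2\pi\mathrm ik)$. Thus, for $|x|\le2^{-i}/12$,
$$|W_i*\psi(x)|\ge\frac1{2\pi}\sum_k\frac{w_i(k)}k\cos2\pi kx\ge\frac3{32\pi}.$$
Hence there are $c_0>0$ and $i_0$ such that, for $i_0\le i\le\nu$, the arc $I$ of level $i$ containing $z$ satisfies $a_I(f)\ge c_0$. If $K\delta<c_0$, then $\mathcal O_{K\delta}(f,\nu)\ge c_0^2(\nu-i_0)$. Take $\nu=\lfloor\log_2n\rfloor-2$, and apply 6.4.1) and (11). ∎

## 7. Conclusions

On the modulations of any Toeplitz matrix, no unitary algebra improves on the circulants by more than a constant factor in the Schatten norms with $p\ge2$, or in the error $\rho_\delta$ with a comparable threshold. For the mean squared Frobenius error the sharp factor is $2$. In one level, for symbols bounded above and away from zero, a bounded number of outliers on an arc of modulations in some sequence of unitary algebras implies the same for the circulants. For even symbols with dense continuity points, this holds for real modulations and $\gamma$-matrices.

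Two questions remain open. We do not know whether 6.2.1) holds for $p<2$. Also, the tolerance in 6.2.2) grows with the condition number, so our results do not exclude that other algebras cluster better when the symbol has zeros.
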